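\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Sure Enforcement of Linear and Nonlinear Payoff Relations\\ in the Iterated Public Goods Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zero-determinant strategies let one player of the iterated public goods game impose a linear relation on expected payoffs. This paper considers relations, linear or not, that hold exactly for the realized payoffs of every play. For $N$ players and a discount factor $\delta>1/2$, we write a relation as a law $x=f(y)\in[0,1]$ between the player's discounted contribution and those of her opponents. We prove that (i) a deterministic strategy enforces every law whose Lipschitz constant in the maximum norm is at most $2\delta-1$; (ii) this bound is necessary, for strategies of any memory, whenever the law is continuously differentiable and not affine; (iii) it is also necessary for every law that depends only on the opponents' total, if $N\ge3$ and $\delta$ avoids a countable set of algebraic irrationals. Under the assumptions of (iii) we obtain the exact ranges of sure pinning and sure extortion, and the golden mean shows that exceptional discount factors do occur. We also classify the continuous laws that can be enforced without discounting, and extend the threshold to alliances.
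\end{abstract}

\maketitle

\section{Introduction}

A player in an iterated game can have much more power than the stage game suggests. Boerlijst, Nowak and Sigmund \cite{BNS} found strategies that fix the opponent's payoff in the Prisoner's Dilemma, and Press and Dyson \cite{PD} discovered the larger class of zero-determinant (ZD) strategies. Pan, Hao, Rong and Zhou \cite{Pan} brought these to the undiscounted iterated public goods game (IPGG) with $N$ players and multiplication factor $1<r<N$. Their memory-one strategies pin the opponents' expected total payoff when $r\le N/(N-2)$, and extort the opponents with ratio $\chi$ when $\chi\ge1/(N-1)$ and $\chi[r(N-1)-N]\le r$.

The theory now covers general social dilemmas and alliances \cite{Hilbe}, multi-player games with discounting \cite{GC} and arbitrary action spaces \cite{MH}. Two recent works are closest to ours. Dimou and McAvoy \cite{DM} determine, for strategies of arbitrary memory, which functions of the stage outcome can be given a fixed expected discounted sum. They find that long memory adds no power, and they point out that a nonlinear relation such as $\pi_X=\pi_Y^2$ between expected payoffs cannot in general be enforced. Ueda \cite{Ueda} studies deterministic feedback strategies without discounting, which keep a linear relation valid along every play up to a bounded cumulative error.

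A guarantee on expectations need not hold in the game that is actually played. We therefore ask a stronger question: which relations, linear or not, can one player impose exactly on the realized payoffs of every play? Approximate targets of this kind belong to the theory of approachability \cite{Blackwell,Vieille}. Exact discounted targets appear in games on graphs, where they can require infinite memory \cite{HR}.

For $\delta>1/2$ the answer in the IPGG is governed by the number $2\delta-1$. Every feasible law with at most this slope can be enforced. No steeper law can, if it is smooth and not affine. The same is true of every law of the opponents' total, including pinning and extortion, if $N\ge3$ and $\delta$ lies outside an explicit countable set. As $\delta\to1$, the resulting bounds on $r$ and $\chi$ converge to those of Ref.~\cite{Pan}. Without discounting, the full ranges of Ref.~\cite{Pan} arise from the affine case of a classification of all continuous laws.

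Our construction combines two known ideas: deterministic sequences can replace lotteries in discounted games \cite{Sorin,FM}, and overlapping digit intervals allow on-line computation in redundant number systems \cite{TE,Frougny}. The main work lies in the converse, which rests on an inequality for sumsets. The principle that porous sets grow under addition, and hence cannot contain too many copies of themselves, is explained by Hochman \cite{Hochman}. We prove the finite version that we need.

\section{Sure Enforcement in Multi-Player Games}\label{sec:general}

In each round $t=0,1,\dots$, player 1 chooses $a_t\in\{C,D\}$. Simultaneously her opponents choose a joint action $b_t$ from a finite set with at least two elements. All past actions are observed. Given a stage payoff vector $u(a,b)\in\mathbb R^N$ and $0<\delta<1$, the realized payoff vector is
\begin{equation}
E=(1-\delta)\sum_{t\ge0}\delta^t u(a_t,b_t).
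\end{equation}
No expectation is taken, and $\delta$ measures time preference in an infinite game. Let $P_a$ be the convex hull of the vectors $u(a,b)$ with $a$ fixed, and let $P$ be the convex hull of $P_C\cup P_D$.

Let $F:P\to\mathbb R$ be continuous. A behavioral strategy of player 1 \emph{surely enforces} $F(E)=0$ if this relation holds with probability one against every fixed sequence $(b_t)$. Randomization is of no help here. For fixed $(b_t)$, the sequences $(a_t)$ that satisfy the relation form a closed set of probability one. This set contains every sequence all of whose prefixes have positive probability. Hence the pure strategy that plays $C$ exactly when the given strategy gives $C$ positive probability satisfies the relation on every play. It then succeeds against adaptive and correlated opponents as well. From now on strategies are pure, that is, maps from finite words of opponents' actions to actions.

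The construction compares defecting now and cooperating afterwards with doing the opposite. The possible payoff differences lie in the Minkowski sum
\[
K=(1-\delta)(P_D-P_C)+\delta(P_C-P_D).
\]

\begin{theorem}\label{thm:construct}
Let $F$ be continuous, and suppose that
\begin{enumerate}
\item[(a)] $F\le0$ on $P_D$ and $F\ge0$ on $P_C$;
\item[(b)] $F(z')\ge F(z)$ whenever $z,z'\in P$ and $z'-z\in sK$ for some $s>0$.
\end{enumerate}
Then player 1 can surely enforce $F(E)=0$.
\end{theorem}

\begin{proof}
Put $z_t=(1-\delta)\sum_{i<t}\delta^iu(a_i,b_i)$. Player 1 cooperates in round $t$ if and only if $F\le0$ on
\[
Q_t=z_t+\delta^t[(1-\delta)P_C+\delta P_D].
\]
We show by induction that
\begin{equation}\label{eq:invariant}
F\le0\ \text{ on } z_t+\delta^tP_D,\qquad F\ge0\ \text{ on } z_t+\delta^tP_C .
\end{equation}
For $t=0$ this is (a). By convexity, $z_{t+1}+\delta^{t+1}P_{a_t}\subset z_t+\delta^tP_{a_t}$, so the inequality for the action just played is inherited. If $a_t=C$, the other inequality follows from $z_{t+1}+\delta^{t+1}P_D\subset Q_t$. If $a_t=D$, there is $z\in Q_t$ with $F(z)>0$. Every $z'\in z_{t+1}+\delta^{t+1}P_C$ satisfies $z'-z\in\delta^tK$, so $F(z')>0$ by (b). Both sets in (\ref{eq:invariant}) converge to the point $E$, and therefore $F(E)=0$.
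\end{proof}

Consider now a real function $\phi(a,b)$. A strategy \emph{pins} the value $w$ if $(1-\delta)\sum_t\delta^t\phi(a_t,b_t)=w$ on every play. Let $c^-,c^+$ be the minimum and maximum of $\phi(C,\cdot)$, and let $d^-,d^+$ be those of $\phi(D,\cdot)$. Theorem~\ref{thm:construct} with affine $F$ shows that every $w\in[d^+,c^-]$ can be pinned if
\begin{equation}\label{eq:star}
d^+\le c^-\qquad\text{and}\qquad(1-\delta)(c^+-d^-)\le\delta(c^--d^+).
\end{equation}

For a converse we must exclude certain arithmetic coincidences. Call $\phi$ \emph{branching} if there are $\epsilon>0$ and $\kappa>1$ such that, for every strategy and every $t$, the sum
\begin{equation}\label{eq:partial}
\sum_{i<t}\delta^i\phi(a_i,b_i)
\end{equation}
takes at least $\epsilon\kappa^t$ values as the opponents' moves vary. The following lemma is proved in Appendix~\ref{app:gap}. It holds for any finite action set of player 1.

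\begin{lemma}\label{lem:gap}
Suppose that some value can be pinned. Suppose also that, for some $g>0$, any two strategies that pin values at distance less than $g$ open with the same action. Then $\phi$ is not branching.
\end{lemma}

\begin{theorem}\label{thm:obstruct}
Let a strategy surely enforce $F(E)=0$, and let $z$ be the payoff vector of one of its plays. If $F$ is differentiable at $z$ and $\phi=\nabla F(z)\cdot u$ is branching, then $\phi$ or $-\phi$ satisfies (\ref{eq:star}).
\end{theorem}

\begin{proof}
We first show that some value can be pinned for $\phi$. Along the given play write $z=z_t+\delta^te_t$ with $e_t\in P$, and let $\sigma_t$ be the continuation strategy at round $t$. For every infinite sequence $\mathbf b$ of opponents' moves, $z_t+\delta^tE(\sigma_t,\mathbf b)$ is a zero of $F$. Differentiability at $z$ gives
\[
\nabla F(z)\cdot[E(\sigma_t,\mathbf b)-e_t]\longrightarrow0 .
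\]
Along a subsequence, $e_t\to e$ and $\sigma_t\to\sigma$ at every finite word. Then $E(\sigma_t,\mathbf b)\to E(\sigma,\mathbf b)$ for all $\mathbf b$, so $\sigma$ pins $\nabla F(z)\cdot e$.

Let $W\ne\emptyset$ be the set of values that can be pinned. Against a pure strategy the opponents can minimize $\phi$ in every round, or maximize it in every round. Hence
\[
W\subset[\min(c^+,d^+),\max(c^-,d^-)].
\]
Branching, applied to the two constant strategies, gives $c^-<c^+$ and $d^-<d^+$. After changing the sign of $\phi$ if necessary, we therefore have $W\subset[d^+,c^-]$.

The continuation of a pinning strategy again pins a value. Thus a strategy that pins $w$ has
\[
w\ge(1-\delta)c^++\delta d^+\ \text{ if it opens with }C,\qquad
w\le(1-\delta)d^-+\delta c^-\ \text{ if it opens with }D .
\]
If (\ref{eq:star}) fails, the first bound exceeds the second by some $g>0$. This contradicts Lemma~\ref{lem:gap}.
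\end{proof}

Branching is the typical situation. Choose an integer $q$ with $\delta^q\le1/2$. Using only indices divisible by $q$, we see that
\begin{equation}\label{eq:many}
\#\Big\{\sum_{i<t}\delta^i\eta_i:\ \eta_i\in\{0,1\}\Big\}\ge2^{t/q}.
\end{equation}
If the numbers $\phi(a,b)$ are linearly independent over the countable field $\mathbb Q(\delta)$, then (\ref{eq:partial}) determines $\sum_{i<t}\delta^i\mathbf 1[b_i=b]$ for each $b$, and so $\phi$ is branching. The preceding proofs now give a complete criterion.

\begin{corollary}
For each $\delta$ and Lebesgue almost every $\phi$, the value $w$ can be pinned if and only if $(\phi,w)$ or $(-\phi,-w)$ satisfies (\ref{eq:star}) and $d^+\le w\le c^-$.
\end{corollary}

\section{Iterated Public Goods Games}

Identify $C$ with $1$ and $D$ with $0$, and put $n=N-1$. Let $x=(1-\delta)\sum_t\delta^ta_t$ be the discounted contribution of player 1. Let $y=(y_2,\dots,y_N)$ collect those of her opponents, and let $\bar y$ be their mean. With unit endowments, the realized payoffs are
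\begin{equation}\label{eq:payoffs}
E^1=1-x+\frac rN(x+n\bar y),\qquad E^j=1-y_j+\frac rN(x+n\bar y).
\end{equation}
Since $r\ne1$, this affine map is invertible. Relations between payoffs are thus the same as relations between contributions, and we may apply Sec.~\ref{sec:general} with $u(a,b)=(a,b)$.

Except in Sec.~\ref{sec:undiscounted}, we assume $1/2<\delta<1$ and put
\[
\lambda=2\delta-1 .
\]
A \emph{law} is a relation $x=f(y)$ with any function $f:[0,1]^n\to[0,1]$. We write $\Lip f$ for its Lipschitz constant in the maximum norm. The definition of sure enforcement and the reduction to pure strategies need no continuity of $f$, since fixing $(b_t)$ fixes $y$.

Call $\delta$ \emph{regular} if it is not a root of a nonzero polynomial with coefficients in $\{0,\pm1,\pm2\}$. Every transcendental $\delta$ is regular. So is every rational $\delta\in(1/2,1)$, because its denominator is at least $3$ and cannot divide the leading coefficient.

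\begin{theorem}\label{thm:main}
Let $1/2<\delta<1$. Every law with $\Lip f\le2\delta-1$ can be surely enforced. Conversely, a surely enforceable law has $\Lip f\le2\delta-1$ in each of the following cases:
\begin{enumerate}
\item $f$ is $C^1$ and is not an affine function with gradient in $\mathbb Q(\delta)^n$;
\item $N\ge3$, $\delta$ is regular, and $f$ is an arbitrary function of $\bar y$;
\item $\delta$ is transcendental, and $f$ is $C^1$ and not of the form $c\pm\delta^my_j$ with $m\in\mathbb Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $F(x,y)=x-f(y)$. Here $P_a=\{a\}\times[0,1]^n$ and $K=\{\lambda\}\times[-1,1]^n$. Hence Theorem~\ref{thm:construct} applies if $\Lip f\le\lambda$.

Now let $f$ be surely enforceable. The maps $s\mapsto\delta s$ and $s\mapsto1-\delta+\delta s$ send $[0,1]$ onto two intervals that cover $[0,1]$ and overlap in length $\lambda$. Iterating their inverses shows that every number in $[0,1]$ is the discounted contribution of some sequence. Two numbers at distance at most $\lambda$ lie together in one of the intervals. Consequently, if $\|y-y'\|_\infty\le\lambda\delta^t$, then $y$ and $y'$ can be produced by sequences that agree in the first $t$ rounds. Player 1 acts identically in these rounds, so $|f(y)-f(y')|\le\delta^t$. It follows that $\Lip f\le1/(\lambda\delta)<\infty$.

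Suppose that $f$ has gradient $\ell$ at some point, and put $\phi_\ell(a,b)=a-\ell\cdot b$. For this function, $c^+-d^-=1+\|\ell\|_1$ and $c^--d^+=1-\|\ell\|_1$. The function $-\phi_\ell$ violates the first part of (\ref{eq:star}). Theorem~\ref{thm:obstruct} therefore gives
\begin{equation}\label{eq:key}
\phi_\ell\text{ is branching}\quad\Longrightarrow\quad\|\ell\|_1\le\lambda .
\end{equation}
Write $U=\sum_{i<t}\delta^ia_i$ for the first part of the sum (\ref{eq:partial}).

\textbf{\emph{Case 1.}} Suppose that $\ell_j\notin\mathbb Q(\delta)$, and let only opponent $j$ contribute. The sum (\ref{eq:partial}) is $U-\ell_jV$ with $V=\sum_{i<t}\delta^ib_i^j$. It determines $V$, because $U,V\in\mathbb Q(\delta)$. By (\ref{eq:many}), $\phi_\ell$ is branching. Thus $\nabla f\in\mathbb Q(\delta)^n$ wherever $\|\nabla f\|_1>\lambda$.

The continuous function $\|\nabla f\|_1$ then takes only countably many values above $\lambda$ on the connected cube. If it takes one such value, it is constant. In that event $\nabla f$ is continuous with countable range, so it is a constant element of $\mathbb Q(\delta)^n$, which was excluded. Hence $\|\nabla f\|_1\le\lambda$ everywhere.

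\textbf{\emph{Case 2.}} Write $f(y)=f_0(\bar y)$. The Lipschitz function $f_0$ is differentiable almost everywhere. At a point with derivative $L\ne0$ we have $\ell=(L/n,\dots,L/n)$. Let $m_i\in\{0,1,2\}$ opponents contribute in round $i$. The sum (\ref{eq:partial}) is $U-(L/n)V$ with $V=\sum_{i<t}\delta^im_i$. By regularity $V$ takes $3^t$ values, while $U$ takes at most $2^t$. The sum and $U$ together determine $V$, so the sum takes at least $(3/2)^t$ values. By (\ref{eq:key}), $|f_0'|\le\lambda$ almost everywhere. Integration gives $\Lip f\le\lambda$.

\textbf{\emph{Case 3.}} By Case 1 we may assume that $f$ is affine with nonzero gradient $\ell\in\mathbb Q(\delta)^n$. As $\delta$ is transcendental, we can expand each element of $\mathbb Q(\delta)$ as a formal Laurent series. Write $\ell_j=\sum_m\ell_{jm}\delta^m$. Let the $b_i^j$ be independent fair bits. If (\ref{eq:partial}) equals a given $v$, then every coefficient of
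\begin{equation}\label{eq:laurent}
v+\sum_{i<t}\delta^i\,\ell\cdot b_i
\end{equation}
is $0$ or $1$. If only one $\ell_{jm}$ is nonzero, it differs from $\pm1$ by assumption. Each $b_i^j$ is then determined by $v$, so $v$ has probability at most $2^{-t}$.

Otherwise choose two different nonzero coefficients $\ell_{jm}$ and $\ell_{j'm'}$, where $m$ is the lowest order that occurs in $\ell$. Divide the rounds into blocks $0,1,\dots$ of length $s=m'-m+1$. For $k<\lfloor t/s\rfloor$, the coefficient of order $ks+m'$ in (\ref{eq:laurent}) depends only on blocks $0,\dots,k$. It involves two distinct bits of block $k$, namely $b^j_{ks+s-1}$ and $b^{j'}_{ks}$, with nonzero weights. As these two bits vary, it takes at least three values. Given the earlier blocks, it thus lies in $\{0,1\}$ with probability at most $3/4$. Hence every $v$ has probability at most $(3/4)^{\lfloor t/s\rfloor}$. In both situations $\phi_\ell$ is branching, and (\ref{eq:key}) applies.
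\end{proof}

Some exclusions are unavoidable. Defecting for $m\ge1$ rounds and then copying opponent $j$ with delay $m$ enforces $x=\delta^my_j$, and both $\delta$ and $\delta^2$ exceed $\lambda$. Appendix~\ref{app:golden} shows that regularity cannot be dropped in Case 2.

It is instructive to compare with enforcement in expectation. Let $f_0(\bar y)$ be an affine law with slope $L\ne0$. It can be enforced in expectation exactly when $|L|\le\delta$ (compare Ref.~\cite{DM}). Indeed, an opening probability $p$ confines the expectation of $x$ to $(1-\delta)p+[0,\delta]$. If this interval contains the range of $f_0$, it suffices to cooperate in round $t+1$ with probability $[f_0(\bar b_t)-(1-\delta)p]/\delta$, where $\bar b_t$ is the fraction of cooperating opponents. For $N\ge3$ and regular $\delta$, certainty thus doubles the lower bound on the horizon $1/(1-\delta)$, from $1/(1-|L|)$ to $2/(1-|L|)$.

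Under the same assumptions, certainty also requires unbounded memory. By Case 2, at least $(3/2)^t$ different values remain to be pinned after $t$ rounds, and they need different continuation strategies. A memory-$m$ strategy has only finitely many, and our reduction to pure strategies preserves memory.

\subsection{Pinning Strategies}

By (\ref{eq:payoffs}), the opponents' total payoff equals $ne$ exactly when
\[
x=\frac Nr(e-1)+\Big(\frac Nr-n\Big)\bar y .
\]
The right side must lie in $[0,1]$ at $\bar y=0$ and at $\bar y=1$. Theorem~\ref{thm:main} adds the condition $|N/r-n|\le\lambda$. In summary, we have the following result.

\begin{corollary}\label{cor:pin}
Let $N\ge3$, and let $\delta>1/2$ be regular. Player 1 can surely enforce $\sum_{j\ge2}E^j=(N-1)e$ if and only if
\[
\frac N{N-2+2\delta}\le r\le\frac N{N-2\delta}
\qquad\text{and}\qquad
\max\Big\{1,\frac{r(N-1)}N\Big\}\le e\le\min\Big\{r,1+\frac rN\Big\}.
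\]
These conditions are sufficient for every $\delta>1/2$.
\end{corollary}

The range of $e$ is the one found in Ref.~\cite{Pan}, and the bounds on $r$ tend to $1$ and $N/(N-2)$ as $\delta\to1$. For $N=3$ and $r=1.6$, the example of that paper, every level in the range can be pinned with certainty once $\delta\ge9/16$.

\subsection{Extortion Strategies}

Let $S=\sum_{j\ge2}(E^j-1)$ be the opponents' surplus. For $\chi\ge0$, Eq.~(\ref{eq:payoffs}) gives
\begin{equation}\label{eq:extort}
\chi S-(E^1-1)=\frac{N-r+\chi rn}{N}\,(x-L_\chi\bar y),\qquad
L_\chi=\frac{n[r-\chi(rn-N)]}{N-r+\chi rn}.
\end{equation}
The prefactor is positive. Put $R=r(N-2+2\delta)$. The condition $0\le L_\chi\le\lambda$ defines the possibly empty interval
\[
I_\delta=\{\chi\ge0:\ \chi(rn-N)\le r,\quad \chi n(R-N)\ge R-\lambda N\}.
\]
Setting $\delta=1$ turns the last inequality into $\chi\ge1/n$, which recovers the range of Ref.~\cite{Pan}. The ratio need not be constant, however.

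\begin{corollary}\label{cor:extort}
Let $\delta>1/2$. Let $h$ be differentiable, with $h(0)=0$ and $h'\in I_\delta$ throughout the feasible range of $S$. Then player 1 can surely enforce $E^1-1=h(S)$. If $N\ge3$ and $\delta$ is regular, the relation $E^1-1=\chi S$ with $\chi\ge0$ can be surely enforced if and only if $\chi\in I_\delta$.
\end{corollary}

\begin{proof}
The second claim follows from Theorem~\ref{thm:main}. For the first, put $F=h(S)-(E^1-1)$. By the mean value theorem, the value of $F$ at any point equals that of (\ref{eq:extort}) for some $\chi\in I_\delta$. The same holds for the increment of $F$ between any two points. Hence $F$ inherits (a) and (b) of Theorem~\ref{thm:construct} from the functions (\ref{eq:extort}).
\end{proof}

For $N=3$, $r=1.6$ and $\delta=0.9$ we have $I_\delta=[26/37,8]$ and $0\le S\le1.2$. Player 1 can thus impose the progressive extortion $E^1-1=S+S^2$ on every play.

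\subsection{Games without Discounting}\label{sec:undiscounted}

We now return to the setting of Ref.~\cite{Pan}. Let $x(T)$ and $y(T)$ be the average contributions over the first $T$ rounds.

\begin{theorem}\label{thm:average}
Let $f:[0,1]^n\to[0,1]$ be continuous. Some behavioral strategy ensures $x(T)-f(y(T))\to0$ almost surely against all opponents if and only if
\begin{equation}\label{eq:average}
0\le f((1-s)y+sy')-(1-s)f(y)\le s\qquad\text{for all }y,y'\in[0,1]^n,\ 0<s<1 .
\end{equation}
In that case a pure strategy ensures $|x(T)-f(y(T))|<2/T$ for every $T$ and every play.
\end{theorem}

\begin{proof}
Put $G_0=0$ and $G_T=Tf(y(T))$. Then $G_1\in[0,1]$, and (\ref{eq:average}) with $s=1/(T+1)$ gives $0\le G_{T+1}-G_T\le1$ for $T\ge1$. Let player 1 choose $a_0=0$ and $a_t=\lfloor G_t\rfloor-\lfloor G_{t-1}\rfloor\in\{0,1\}$. Then $Tx(T)=\lfloor G_{T-1}\rfloor$, which differs from $G_T$ by less than $2$.

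Conversely, fix $y$, $y'$ and $s$. Choose times $T_i$ and $T_i'=\lfloor T_i/(1-s)\rfloor$ with $T_i/T'_{i-1}\to\infty$. Let the opponents cooperate at frequencies $y$ between $T'_{i-1}$ and $T_i$, and at frequencies $y'$ between $T_i$ and $T_i'$. Then $y(T_i)\to y$ and $y(T_i')\to(1-s)y+sy'$. On every play,
\[
0\le T_i'x(T_i')-T_ix(T_i)\le T_i'-T_i .
\]
Dividing by $T_i'$ and passing to the limit gives (\ref{eq:average}).
\end{proof}

Condition (\ref{eq:average}) is an explicit test for the approachability \cite{Blackwell} of the graph of $f$. For affine $f$, its middle term equals $sf(y')$, so it always holds. This covers every pinning and extortion relation of Ref.~\cite{Pan}. Pathwise bounds in this affine case also follow from Ref.~\cite{Ueda}.

\section{Conclusion and Discussions}

Unilateral control in the IPGG is confined neither to expectations nor to linear relations. For $\delta>1/2$, one player can impose every law of slope at most $2\delta-1$ on each individual play. Among smooth non-affine laws she can impose no others. For $N\ge3$ and regular $\delta$, the same bound decides sure pinning and sure extortion.

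Several questions remain. We have not classified the affine exceptions at algebraic discount factors, the steep nonsmooth laws outside Case 2 of Theorem~\ref{thm:main}, or the laws for $\delta\le1/2$. Our strategies also rely on exact observation and unbounded memory. It would be useful to know the smallest error that can be guaranteed with a given finite memory.

\appendix

\section{A gap between opening moves prevents branching}\label{app:gap}

A set of reals is \emph{$\rho$-separated} if its points are at distance at least $\rho$ from each other. It is \emph{$\gamma$-gapped} if every finite subset $Z$ with $|Z|\ge2$ has two consecutive points at distance at least $\gamma\diam Z$. The latter property passes to subsets and to affine images. The splitting argument below is in the spirit of the two-point inequalities for sumsets in Ref.~\cite{Green}.

\begin{lemma}\label{lem:sumset}
Let $A$ and $B$ be finite $\gamma$-gapped sets, with $A$ being $\rho$-separated and $B$ being nonempty and $2\rho$-separated. Put $M=\lfloor4/\gamma^2\rfloor+1$. Then $A+B$ has a $\rho$-separated subset with at least $|A||B|^{1/M}$ points.
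\end{lemma}

\begin{proof}
We use induction on $|B|$. The cases $|B|=1$ and $A=\emptyset$ are trivial. Let $d=\diam B$, and let $2e$ be the largest gap of $B$, so that $e\ge\rho$ and $2e\ge\gamma d$. This gap splits $B$ into a left part $B_0$ and a right part $B_1$. After reflecting both sets if necessary, $q=(|B_1|/|B_0|)^{1/M}\le1$.

Cut $A$ at all its gaps of length at least $2d$. The sums of $B$ with different pieces are at distance at least $d\ge\rho$, so it suffices to treat one piece. We may thus assume that $\diam A\le2d/\gamma<Me$.

Put $\tau_i=\min A+ie$, and let $s_i$ be the fraction of $A$ that lies in $[\tau_i,\infty)$. Then $s_0=1$ and $s_M=0$. The sets
\[
\big(A\cap(-\infty,\tau_{i+1})\big)+B_0\qquad\text{and}\qquad\big(A\cap[\tau_i,\infty)\big)+B_1
\]
are at distance at least $e\ge\rho$. By induction, $A+B$ therefore has a $\rho$-separated subset of size at least
\[
|A||B_0|^{1/M}(1-s_{i+1}+qs_i).
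\]
We have $\sum_{i=0}^{M-1}q^{M-1-i}(qs_i-s_{i+1})=q^M$, and the positive weights in this sum add up to at most $M$. Hence some $i$ satisfies $qs_i-s_{i+1}\ge q^M/M$. Finally,
\[
|B_0|^{1/M}(1+q^M/M)\ge|B_0|^{1/M}(1+q^M)^{1/M}=|B|^{1/M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $W$ be the bounded set of values that can be pinned, and put $\Delta=\max(g,\diam W)$. All strategies that pin $w\in W$ open with the same action $a(w)$. After the opponents' move $b$, they pin
\[
T_bw=[w-(1-\delta)\phi(a(w),b)]/\delta\in W .
\]
For a word $\mathbf b$ of length $t$, composing these maps gives
\begin{equation}\label{eq:orbit}
T_{\mathbf b}w=\delta^{-t}\Big[w-(1-\delta)\sum_{i<t}\delta^i\phi(a_i,b_i)\Big],
\end{equation}
where the $a_i$ are the moves of a strategy that pins $w$. Two values lead to the same moves as long as their distance stays below $g$. Hence
\begin{equation}\label{eq:expand}
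|w'-w|<g\delta^t\quad\Longrightarrow\quad T_{\mathbf b}w'-T_{\mathbf b}w=\delta^{-t}(w'-w).
\end{equation}

\emph{Step 1: $W$ is $\gamma$-gapped with $\gamma=g\delta/\Delta$.} Let a finite set $Z\subset W$ have largest gap $d>0$. If $d\ge g$, then $d\ge\gamma\diam Z$. Otherwise choose $t\ge0$ with $g\delta^{t+1}\le d<g\delta^t$. Applying (\ref{eq:expand}) to consecutive points shows that $W$ contains a translate of $\delta^{-t}Z$. Thus $\diam Z\le\Delta\delta^t\le d/\gamma$.

\emph{Step 2: copies of small pieces.} Let $p(m)$ be the largest size of a $g\delta^m$-separated subset of $W$. By maximality, $W$ is covered by $p(t)$ open intervals of radius $g\delta^t$ with centers in $W$. One of them, with center $w$, contains a $g\delta^{m+t}$-separated set $A_0\subset W$ with $|A_0|\ge p(m+t)/p(t)$. Put
\[
A=\delta^{-t}(A_0-w),\qquad B=\{T_{\mathbf b}w:\ \mathbf b\text{ has length }t\}.
\]
Both sets are $\gamma$-gapped, $A$ is $g\delta^m$-separated, and $A+B\subset W$ by (\ref{eq:expand}). In particular $|A|\le p(m)$, so $p(m+t)\le p(m)p(t)$. By subadditivity, $H=\lim_m m^{-1}\log p(m)$ exists and is finite.

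\emph{Step 3: counting.} Suppose that $\phi$ is branching. Then $|B|\ge\epsilon\kappa^t$ by (\ref{eq:orbit}). The same formula shows that the differences of points of $B$ lie in a finite set that depends on $t$ but not on $w$. For fixed $t$ and all large $m$, the set $B$ is therefore $2g\delta^m$-separated. Lemma~\ref{lem:sumset} gives
\[
p(m+t)\le p(m)\,p(t)\,(\epsilon\kappa^t)^{-1/M}.
\]
Iterating in $m$ with $t$ fixed yields $tH\le\log p(t)-M^{-1}\log(\epsilon\kappa^t)$. Dividing by $t$ and letting $t\to\infty$, we get $H\le H-M^{-1}\log\kappa$. This is impossible since $\kappa>1$.
\end{proof}

\section{An exceptional discount factor}\label{app:golden}

Let $N=3$ and $\delta=(\sqrt5-1)/2$, so that $1/\delta=1+\delta$ and $\lambda=2\delta-1=\delta^3$. We show that $x=2\delta^4\bar y$ is surely enforceable, although $2\delta^4>\lambda$. For $r=3/2$ this is extortion with $\chi=(\delta^{-4}-1)/2$.

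Let $m_t\in\{0,1,2\}$ be the number of cooperating opponents. Start with $a_0=v_0=0$. Let $a_{t+1}$ and $v_{t+1}$ be the integer and fractional parts of $v_t/\delta+\delta^3m_t$. If $v_t$ is the fractional part of $q\delta$ with an integer $-3\le q\le6$, then $v_{t+1}$ is the fractional part of $q'\delta$ with $q'=2m_t-\lfloor q\delta\rfloor$. Since $-2\le\lfloor q\delta\rfloor\le3$, we again have $-3\le q'\le6$.

The largest of these ten fractional parts is $3\delta-1$. Hence $v_t/\delta+\delta^3m_t\le3\delta<2$, and $a_{t+1}\in\{0,1\}$ is a legal move. Summing
\[
\delta^{t+1}v_{t+1}-\delta^tv_t=\delta^{t+4}m_t-\delta^{t+1}a_{t+1}
\]
over $t$ gives $x=2\delta^4\bar y$.

\section{Strategies of alliances}

Alliances are known to have more control over expected payoffs than single players \cite{Hilbe}. Let $k$ allies face $n=N-k\ge1$ outsiders, and let $x$ be the allies' mean discounted contribution. Their action is the fraction $a\in\{0,1/k,\dots,1\}$ of members who contribute. A pure joint strategy needs neither shared randomness nor communication during play.

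\begin{theorem}
Let $1/2<\delta<1$ and $\lambda_k=\delta-(1-\delta)/k$. The alliance can surely enforce every law with $\Lip f\le\lambda_k$. This bound is necessary if $f$ is $C^1$ and not affine. It is also necessary for every function of $\bar y$, provided that $n>k$ and $\delta$ is not a root of a nonzero integer polynomial with coefficients of absolute value at most $k+1$.
\end{theorem}

\begin{proof}
The intervals $J_a=(1-\delta)a+[0,\delta]$ cover $[0,1]$, and consecutive ones overlap in length $\lambda_k$. If $\Lip f\le\lambda_k$, the range of $f$ therefore lies in some $J_a$. The alliance plays this $a$, observes $b$, and replaces $f$ by
\[
y\longmapsto[f((1-\delta)b+\delta y)-(1-\delta)a]/\delta .
\]
This is again a law with Lipschitz constant at most $\lambda_k$. After $t$ such steps we have $|x-f(y)|\le\delta^t$, whatever happens later. This proves sufficiency.

For necessity, let a strategy open with $a$ and pin $w$ for $\phi_\ell$. The set $w+\ell\cdot[0,1]^n$ is an interval of length $\|\ell\|_1$, and it must lie in $J_a$. Values pinned with different openings are thus at distance at least $\|\ell\|_1-\lambda_k$. If this number is positive and some value can be pinned, Lemma~\ref{lem:gap} shows that $\phi_\ell$ is not branching.

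The reduction to pure strategies, the first paragraph of the proof of Theorem~\ref{thm:obstruct}, and the bound $\Lip f<\infty$ hold for any finite number of actions. We thus obtain (\ref{eq:key}) with $\lambda_k$ in place of $\lambda$. Case 1 of Theorem~\ref{thm:main} now applies unchanged. In Case 2 we take $m_i\in\{0,\dots,k+1\}$, which gives at least $[(k+2)/(k+1)]^t$ values of the sum (\ref{eq:partial}).
\end{proof}

\end{document}
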